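\documentclass{article}
\usepackage{amssymb,amsmath,amsthm,stmaryrd}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{remark}
\newtheorem{example}[lemma]{Example}
\newtheorem{remark}[lemma]{Remark}

\newcommand{\AND}{\mathbin{\mathrm{AND}}}
\newcommand{\OPT}{\mathbin{\mathrm{OPT}}}
\newcommand{\UNION}{\mathbin{\mathrm{UNION}}}
\newcommand{\MINUS}{\mathbin{\mathrm{MINUS}}}
\newcommand{\FILTER}{\mathbin{\mathrm{FILTER}}}
\newcommand{\EX}{\mathbin{\mathrm{EXISTS}}}
\newcommand{\NEX}{\mathbin{\mathrm{NOT\,EXISTS}}}
\newcommand{\SELECT}{\operatorname{SELECT}}
\newcommand{\DISTINCT}{\operatorname{DISTINCT}}
\newcommand{\bound}{\mathrm{bound}}
\newcommand{\dom}[1]{\mathrm{dom}(#1)}
\newcommand{\var}[1]{\mathrm{var}(#1)}
\newcommand{\cert}[1]{\mathrm{cert}(#1)}
\newcommand{\semm}[2]{\llbracket #1 \rrbracket_{#2}}
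\newcommand{\sem}[1]{\semm{#1}{G}}

\begin{document}
\title{On the equivalence problem for SPARQL patterns \\
with property paths under bag semantics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Under set semantics, equivalence of SPARQL queries is undecidable
already for well-designed patterns with projection. The SPARQL
standard, however, prescribes bag semantics. We show that under bag
semantics, equivalence is decidable and EXPSPACE-complete for
patterns with AND, UNION, OPT, FILTER, SELECT, DISTINCT, MINUS,
(NOT) EXISTS and property paths, subject to two syntactic
restrictions. First, a subpattern that is tested for the existence of
a solution must be positive, apart from optional parts that cannot
influence the test. All well-designed and weakly well-designed
patterns meet this restriction. Second, a nonequality or value
comparison inside a test may mention at most one variable that is
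local to the test and not tied to a nonrecursive predicate. Dropping
either restriction leads to undecidability. Filters may use the six
usual classes of constraints. They may also use a fixed finite set of
value comparisons, provided that consistency is in PSPACE and every
value has infinitely many notations. For well-designed patterns with
projection and property paths, we obtain a full classification in
terms of the six classes: bag equivalence is decidable exactly when
nonequalities between variables are excluded.
\end{abstract}

\section{Introduction}

SPARQL \cite{sparql} is the language in which RDF graphs are queried.
Two features set it apart from the select-project-join queries of
relational databases. The operator OPT extends a solution when it can
and keeps it unchanged when it cannot, which is a form of negation.
Property paths match walks of unbounded length, which is a form of
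recursion. An optimizer or a query cache has to reason about both.

Zhang, Van den Bussche and Picalausa \cite{zvp} determined for which
classes of filter constraints \emph{satisfiability} of SPARQL
patterns is decidable. They showed that it is always decidable for
the well-designed patterns of P\'erez, Arenas and Gutierrez
\cite{pag}, and they named \emph{equivalence} among the tasks to be
studied next. Here the known results are discouraging. Without
projection, equivalence is decidable for well-designed patterns
\cite{ps} and for the larger class of weakly well-designed patterns
\cite{kk}. But Pichler and Skritek \cite{ps} proved that it is
undecidable for well-designed patterns under a SELECT clause.

These results concern set semantics, as does the static analysis of
property paths by Kostylev et al.\ \cite{krrv}. In the standard,
SELECT and UNION keep duplicates \cite{sparql,ag}. For
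satisfiability the difference does not matter, but for equivalence it
does: a rewriting that changes multiplicities is incorrect. The goal
of this paper is to decide equivalence under bag semantics.

Our main result (Theorem~\ref{main}) is that bag equivalence is
EXPSPACE-complete for \emph{tame} pairs of \emph{flat} patterns.
Flatness says, roughly, that negation is not nested in an essential
way. Tameness says that inside an existence test, no nonequality or
value comparison relates two local variables that can both range over
the inner nodes of recursive paths. Value comparisons are subject to
the assumptions of Section~\ref{secrdf}. In particular, the problem
shown undecidable by Pichler and Skritek becomes decidable when
duplicates are kept, and it stays decidable when union and property
paths are added. Neither restriction can be dropped. For tameness we
show that one star, one OPT and one nonequality suffice for
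undecidability (Theorem~\ref{und}).

The closest earlier work on bag equivalence concerns nonrecursive
queries. Chaudhuri and Vardi \cite{cv} treated conjunctive queries.
Cohen, Nutt and Sagiv \cite{cns} added union, comparisons and negated
atoms, by a reduction to small databases. Queries in which only some
variables are counted have been studied by Cohen \cite{coh09,coh26},
Chirkova \cite{chi}, and Chen and Mengel \cite{cm}. For SPARQL, the
canonical forms of Salas and Hogan \cite{sh} are complete for
select-project-join-union queries. To our knowledge, no earlier
decision procedure for bag equivalence covers projection together
with negated subqueries and recursion.

The difficulty is that a multiplicity is a sum over the whole graph,
and two such sums can agree without agreeing term by term. We show
that it suffices to sum over a set of terms of polynomial size,
although the graph around that set may have to be large. What then
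remains is a satisfiability problem. Three known ideas enter the
proof. One is to count modulo a prime by means of an automorphism,
as is common in homomorphism counting \cite{fj}. The second is that
formulas in disjunctive normal form of small width have little weight
on monomials of low degree; our estimate is in the spirit of
H\aa stad \cite{has} and Mansour \cite{man}. The third is the use of
two-way automata for conjunctive regular path queries, due to
Calvanese et al.\ \cite{cdlv}.

Section~\ref{secdef} defines the language and the two restrictions.
Section~\ref{secdec} proves the main result, and Section~\ref{secund}
proves undecidability beyond it. Section~\ref{secwell} applies both
to well-designed patterns. Section~\ref{seconcl} concludes.

\section{SPARQL and fragments} \label{secdef}

We extend the formalization used in \cite{pag,zvp} with
multiplicities and with operators of SPARQL~1.1.

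\subsection{RDF graphs} \label{secrdf}

The set $U$ of \emph{terms} is the disjoint union of three infinite
sets, of IRIs, blank nodes and literals. IRIs and literals are
\emph{constants}. An \emph{RDF graph} is a finite set of triples
$(a,p,b)$ of terms, where the \emph{predicate} $p$ is an IRI and $a$
is not a literal. The terms in first or third position are its
\emph{nodes}.

To allow comparisons such as $?x<{?y}$, we fix a structure $D$ with
finitely many relations and give every term a \emph{value} in $D$.
Throughout the paper we assume the following.
\begin{enumerate}
\item[(V1)] Every element of $D$ is the value of infinitely many
terms.
\item[(V2)] Three unary relations of $D$ tell from its value whether
a term is an IRI, a blank node or a literal.
\item[(V3)] Satisfiability in $D$ of a conjunction of atomic and
negated atomic formulas, over variables and values of given
constants, is in PSPACE.
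\end{enumerate}
For the language of \cite{zvp}, a structure with three elements will
do. One may add the decimal numbers with their order; (V1) holds
because 1, 01, 001, \dots\ are different literals.

\subsection{Syntax of SPARQL patterns}

A \emph{step} is an IRI $p$, which \emph{admits} only $p$, or a
negated set $!\{p_1,\dots,p_n\}$, which admits all IRIs not listed.
A step may be marked as backward, as in $p^-$. A \emph{path
expression} is a regular expression over steps, built with
$\varepsilon$, concatenation, $\cup$, ${}^*$ and ${}^+$. An
occurrence of a step is \emph{starred} if it is in the scope of
${}^*$ or ${}^+$.

An \emph{atom} is a \emph{triple pattern} $(u,v,w)$ or a \emph{path
pattern} $(u,e,w)$. Here $u$ and $w$ are variables or constants, $v$
is a variable or an IRI, and $e$ is a path expression.

The six classes of \emph{constraints} of \cite{zvp} are
\[ \bound(?x),\quad \neg\bound(?x),\quad ?x={?y},\quad
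?x\neq{?y},\quad ?x=c,\quad ?x\neq c. \]
The word \emph{nonequality} refers to the fourth class only. We add
\emph{value constraints} $r(u_1,\dots,u_m)$, with $r$ a relation of
$D$ and each $u_i$ a variable or a constant. A \emph{condition} $C$
is built from constraints and \emph{true} by $\land$ and $\lor$. Its
set of variables is $\var C$.

Every atom is a \emph{pattern}. If $P_1$ and $P_2$ are patterns, $C$
is a condition and $S$ is a finite set of variables, then the
following are patterns as well:
\begin{itemize}
\item $P_1\UNION P_2$, \ $P_1\AND P_2$, \ $P_1\FILTER C$, \
$\SELECT_S P_1$;
\item $P_1\OPT_C P_2$, \ $P_1\EX_C P_2$, \ $P_1\NEX_C P_2$, \
$P_1\MINUS P_2$;
\item $\DISTINCT P_1$.
\end{itemize}
Patterns in the last two groups are called \emph{tests}, and those in
the second group \emph{binary} tests. We omit $C$ when it is
\emph{true}; for MINUS we take $C$ to be \emph{true}.

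We define the set $\var P$ of variables in scope and the set
$\cert P$ of certainly bound variables. For an atom, both consist of
its variables. For AND, both are the union of the sets of the
operands. For UNION and OPT, $\var P$ is the union; $\cert P$ is the
intersection for UNION and is $\cert{P_1}$ for OPT\@. The operator
$\SELECT_S$ intersects both sets with $S$. In all other cases the
sets are those of $P_1$.

In $\SELECT_S P_1$, the variables in $\var{P_1}\setminus S$ are
\emph{projected out}. By renaming, we assume that they occur nowhere
outside $P_1$.

\subsection{Semantics of SPARQL patterns}

A \emph{mapping} $\mu$ assigns terms to a finite set $\dom\mu$ of
variables, and is extended to constants by the identity. We write
$\mu|_W$ for its restriction to $W\cap\dom\mu$. Mappings are
\emph{compatible}, written $\mu\sim\nu$, if they agree where both are
defined. A constraint other than $\neg\bound(?x)$ holds only if all
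its variables are bound, and it then has the evident meaning.
Equality is identity of terms, and value constraints are evaluated on
the values.

On a graph $G$, a pattern $P$ gives each mapping a multiplicity
$\sem P(\mu)\in\mathbb N$. The mappings of positive multiplicity are
the \emph{solutions}.

A solution of an atom is defined on exactly the variables of the atom
and has multiplicity one. For $(u,v,w)$ we require
$(\mu(u),\mu(v),\mu(w))\in G$. For $(u,e,w)$ we require a walk from
$\mu(u)$ to $\mu(w)$ that follows a word of $e$, where each step
traverses, in its direction, a triple whose predicate it admits. The
empty walk is available at the nodes of $G$, and also at $u$ or $w$
if that is a constant.\footnote{The standard counts concatenations
and alternatives that lie outside all closure operators. These
abbreviate patterns with AND, UNION and SELECT, and are to be written
that way here. Our EXISTS and NOT EXISTS are a semijoin and an
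antijoin with a condition; we do not model substitution into
arbitrary subpatterns.}

In a binary test, $\nu$ is a \emph{partner} of $\lambda$ if
$\lambda\sim\nu$ and $\lambda\cup\nu$ satisfies $C$. For MINUS we
require in addition that the two domains intersect. The operators
act as follows.
\begin{itemize}
\item UNION adds multiplicities.
\item $\sem{P_1\AND P_2}(\mu)$ is the sum of
$\sem{P_1}(\lambda)\cdot\sem{P_2}(\nu)$ over all $\lambda\sim\nu$
with $\lambda\cup\nu=\mu$.
\item $\sem{\SELECT_S P_1}(\mu)$ is the sum of $\sem{P_1}(\lambda)$
over all $\lambda$ with $\lambda|_S=\mu$.
\item FILTER keeps the solutions of $P_1$ that satisfy $C$. EXISTS
keeps those that have a partner among the solutions of $P_2$, and NOT
EXISTS and MINUS keep those that have none. Kept solutions retain
their multiplicities.
\item $P_1\OPT_C P_2$ is evaluated as
\[ ((P_1\AND P_2)\FILTER C)\UNION(P_1\NEX_C P_2). \]
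\item DISTINCT replaces every positive multiplicity by one.
\end{itemize}
Patterns are \emph{equivalent}, written $P\equiv P'$, if
$\sem P=\sem{P'}$ for every RDF graph $G$.

\subsection{SPARQL fragments}

\paragraph{Flat patterns}
We first define when a pattern is \emph{$W$-positive}, for a set $W$
of variables.
\begin{itemize}
\item Every atom is $W$-positive.
\item A UNION, SELECT or DISTINCT pattern is $W$-positive if its
operands are.
\item $Q_1\AND Q_2$ is $W$-positive if both operands are
$W'$-positive, where $W'=W\cup(\var{Q_1}\cap\var{Q_2})$.
\item $Q_1\FILTER C$ is $W$-positive if $Q_1$ is
$(W\cup\var C)$-positive.
\item $Q_1\OPT_C Q_2$ is $W$-positive if $Q_1$ is, and
$W\cap\var{Q_2}\subseteq\cert{Q_1}$.
\end{itemize}
For such a pattern $Q$, let $\rho(Q)$ result from replacing every
$Q_1\OPT_C Q_2$ by $Q_1$ and erasing the operators SELECT and
DISTINCT\@. So $\rho(Q)$ uses only AND, UNION and FILTER\@. This
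extends the AF-reduction of \cite{zvp}. The following lemma is
proven in the Appendix.

\begin{lemma} \label{positive}
Let $Q$ be $W$-positive, where no variable of $W$ is projected out
inside $Q$. On every graph, the solutions of $Q$ and those of
$\rho(Q)$ have the same set of restrictions to $W$.
\end{lemma}

A pattern is \emph{flat} if every test occurring in it satisfies the
following.
\begin{itemize}
\item In a binary test with operands $Q_1,Q_2$ and condition $C$, the
operand $Q_2$ is $(\var{Q_1}\cup\var C)$-positive. We call
$\rho(Q_2)$ the \emph{body} of the test, and we call the variables
outside $\cert{Q_1}$ \emph{local}.
\item In $\DISTINCT Q$, the operand $Q$ is $\var Q$-positive. The
body is $\rho(Q)$, and the variables outside $\var Q$ are local.
\end{itemize}
Flatness does not bound the nesting depth of OPT; see
Section~\ref{secwell}.

\paragraph{Tame pairs}
Let $P$ and $P'$ be flat. Let $R$ be the set of IRIs admitted by some
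starred step in $P$ or $P'$; these are the \emph{recursive}
predicates. A triple pattern is \emph{static} if its predicate is a
constant outside $R$. If $R$ is empty, we call all atoms static.

A \emph{branch} of a test is obtained from its body by choosing one
operand at every UNION\@. A variable is \emph{loose} in a branch if it
is local and occurs in an atom of the branch, but in no static one.
The pair $(P,P')$ is \emph{tame} if, for every branch of every test,
each nonequality and each value constraint in the branch or in the
condition of the test mentions at most one loose variable.

Thus a pair of flat patterns is tame if it has no starred steps, and
also if its tests contain no nonequalities and no value constraints.
Filters outside the bodies and conditions of tests are not
restricted.

\begin{example}
Suppose $R=\{\mathit{sub}\}$ and consider
\[ (?t,\mathit{sub}^*,c)\NEX_C
\bigl((?t,p,?u)\AND(?t,p,?v)\bigr). \]
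If $p$ is an IRI other than $\mathit{sub}$, every condition $C$ is
allowed. If $p$ is $\mathit{sub}$, then $?u$ and $?v$ are loose. In
that case $?u\neq{?t}$ and $?u={?v}$ are allowed, but $?u\neq{?v}$ is
not.
\end{example}

\section{Equivalence: the decidable fragment} \label{secdec}

This section is devoted to our main result.

\begin{theorem} \label{main}
Under assumptions (V1)--(V3), equivalence under bag semantics is
EXPSPACE-complete for tame pairs of flat patterns.
\end{theorem}

The next example shows the kind of equivalence that a decision
procedure has to recognize.

\begin{example}
Let $Q$ be the pattern
\[ \bigl(((?u,p,?v)\AND(?u,p,?w))\UNION((?v,p,?u)\AND(?w,p,?u))\bigr)
\FILTER{?v\neq{?w}}, \]
and let $P$ be
\[ \SELECT_\emptyset\bigl((\DISTINCT\SELECT_{\{?x\}}(?x,p,?y))
\NEX Q\bigr). \]
Let $P'$ be the same with $\{?y\}$ in place of $\{?x\}$. If $p$ is
not one-to-one, both patterns return nothing. Otherwise $P$ counts
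the subjects of $p$ and $P'$ counts its objects. So this tame pair is
equivalent, although the two patterns count different things.
\end{example}

Fix a tame pair $(P,P')$ of flat patterns, and let $s$ be its total
number of symbols.

\subsection{Derivations and claims}

We first express multiplicities as numbers of \emph{derivations}. A
derivation does not depend on a graph. It has a mapping as its
\emph{result}, and it asserts or denies certain \emph{claims} about
the graph.
\begin{itemize}
\item A derivation of an atom is a mapping $\lambda$ on its
variables. It has result $\lambda$ and asserts that $\lambda$ is a
solution of the atom.
\item A derivation of $\DISTINCT Q$ is a mapping $\lambda$ with
$\cert Q\subseteq\dom\lambda\subseteq\var Q$. It has result $\lambda$
and asserts that $\lambda=\nu|_{\var Q}$ for some solution $\nu$ of
the body.
\item A derivation of a UNION is a choice of an operand together with
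a derivation of that operand.
\item A derivation of an AND is a pair of derivations of the operands
with compatible results. Its result is their union.
\item A derivation of $Q\FILTER C$ is one of $Q$ whose result
satisfies $C$. A derivation of $\SELECT_S Q$ is one of $Q$, with the
result restricted to $S$.
\item A derivation of an EXISTS test is a derivation of the left
operand. If its result is $\lambda$, it also asserts that $\lambda$
has a partner among the solutions of the body. For NOT EXISTS and
MINUS it denies this claim.
\item The derivations of an OPT are those of the UNION that defines
it.
\end{itemize}
A derivation inherits the assertions and denials of its parts. It is
\emph{valid} in $G$ if all asserted claims are true in $G$ and all
denied claims are false. By induction on the pattern, using
Lemma~\ref{positive} at the tests, we obtain:

\begin{lemma} \label{count}
For a flat pattern $Q$, the number of derivations of $Q$ that have
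result $\mu$ and are valid in $G$ equals $\sem Q(\mu)$.
\end{lemma}

The mappings chosen in the first two cases are the \emph{leaves} of a
derivation. A derivation is \emph{over} a set $T$ of terms if its
leaves take values in $T$, and a claim is over $T$ if its mapping
$\lambda$ does. A derivation is determined by its leaves and by one
bit per UNION and OPT, and its leaves belong to disjoint subpatterns.
Hence a derivation of $P$ or $P'$ involves at most $s$ terms and at
most $s$ claims, and each of the two patterns has at most
\begin{equation} \label{number}
2^s(|T|+1)^s
\end{equation}
derivations over $T$. Note also that the result of any derivation of
$Q$ is defined on $\cert Q$.

All claims have a common form, if we regard an atom as its own body,
without local variables. A claim is true in $G$ exactly when there
are a branch $\beta$ and a mapping $\nu$ on the variables of the atoms
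of $\beta$ such that
\begin{enumerate}
\item $\nu$ satisfies all atoms of $\beta$ in $G$; and
\item $\nu$ satisfies the \emph{side conditions}: each filter of
$\beta$ holds for the restriction of $\nu$ to the filtered
subpattern, and $\nu$ is related to $\lambda$ as the claim requires.
\end{enumerate}
We call $(\beta,\nu)$ a \emph{witness}. The side conditions do not
depend on $G$.

\subsection{Counting inside a frame}

Fix a mapping $\mu$ on some of the variables of $P$ and $P'$. Let $K$
consist of the terms in the range of $\mu$ and all constants occurring
in $P$ or $P'$, including those in path expressions. Then
$|K|\le s$. A step admits either all IRIs outside $K$ or none of
them, and likewise $R$ contains all of them or none.

A \emph{frame} is a pair $(H,T)$, where $H$ is an RDF graph,
$T\supseteq K$ is a finite set of terms, and every triple of $H$ whose
predicate is outside $R$ has all three terms in $T$. Let $N_P(H,T)$ be
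the number of derivations of $P$ over $T$ that have result $\mu$ and
are valid in $H$. So only terms of $T$ are counted, while claims are
evaluated in all of $H$. The frame \emph{separates} $P$ and $P'$ if
$N_P(H,T)\neq N_{P'}(H,T)$.

The \emph{color} of a term outside $T$ is the set of value constraints
in one variable, with parameters from $T$, that the term satisfies. A
partial map on terms is \emph{$T$-faithful} if it is the identity on
$T$ and sends terms outside $T$ to terms outside $T$ of the same
color. The following lemma is where tameness is used.

\begin{lemma} \label{preserve}
Consider a claim over $T$ and one of its branches $\beta$.
\begin{enumerate}
\item If $(H,T)$ is a frame and $(\beta,\nu)$ is a witness in $H$,
then $\nu$ sends all variables that are not loose into $T$.
\item Suppose $\nu$ sends all variables that are not loose into $T$
and satisfies the side conditions. If $h$ is $T$-faithful and defined
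on the range of $\nu$, then $h\circ\nu$ satisfies the side conditions.
\item Let $(H,T)$ be a frame, and let a $T$-faithful map send every
triple of $H$ to a triple of $H'$. If the claim is true in $H$, it is
true in $H'$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) On a variable that is not local, $\nu$ agrees with $\lambda$, so
it takes a term in $T$. A variable of a static atom takes a term in
$T$ by the definition of a frame.

(2) Conditions are monotone in their constraints, so it suffices that
true constraints remain true. Domains do not change, and equalities
are preserved by every map. Each term of $T$ is its own only
preimage under $h$. This preserves $?x=c$ and $?x\neq c$. It also
preserves $?x\neq{?y}$, because by tameness one side lies in $T$. In
a value constraint at most one variable takes a term outside $T$, and
the color of that term is preserved. Finally, $h$ fixes the range of
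$\lambda$, so agreement with $\lambda$ is preserved.

(3) The map sends walks to walks following the same words, since it
fixes $K$ and sends predicates outside $K$ to predicates outside $K$.
So it preserves atoms, and by (1) and (2) it preserves witnesses.
\end{proof}

A frame counts only part of the multiplicity of $\mu$. Nevertheless,
equivalent patterns must agree on that part.

\begin{lemma} \label{frame}
$P\not\equiv P'$ if and only if, for some $\mu$, some frame separates
$P$ and $P'$.
\end{lemma}
\begin{proof}
If $\sem P(\mu)\neq\sem{P'}(\mu)$, let $T$ consist of $K$ and all
terms of $G$. Every valid derivation is over $T$, so $(G,T)$
separates by Lemma~\ref{count}.

Conversely, assume $P\equiv P'$. Let $(H,T)$ be a frame and $q$ a
prime. For each term $a$ of $H$ outside $T$, use (V1) to choose
copies $a_0=a,a_1,\dots,a_{q-1}$ with the same value as $a$, all
copies being distinct and outside $T$. Let $\pi$ send each $a_i$ to
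$a$ and fix $T$. Let $H_q$ consist of all triples that $\pi$ sends
into $H$. By (V2) this is an RDF graph. The pair $(H_q,T)$ is a
frame, because $\pi$ preserves and reflects membership in $T$ and in
$R$. Both $\pi$ and the inclusion of $H$ in $H_q$ are $T$-faithful.
By Lemma~\ref{preserve}, the two graphs satisfy the same claims over
$T$, so $N_P(H_q,T)=N_P(H,T)$.

Let $\sigma$ be the permutation of $U$ that sends each $a_i$ to
$a_{(i+1)\bmod q}$ and fixes all other terms. It preserves $H_q$,
preserves values and fixes $K$ pointwise. Hence it permutes the
derivations of $P$ that have result $\mu$ and are valid in $H_q$. Such
a derivation is fixed exactly when it is over $T$, and all other
orbits have size $q$. Therefore
\[ \semm P{H_q}(\mu)\equiv N_P(H,T)\pmod q. \]
The same holds for $P'$. So $N_P(H,T)-N_{P'}(H,T)$ is divisible by
every prime, and must be zero.
\end{proof}

\subsection{Shrinking the frame}

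We next bound the size of $T$. Let $B$ be a finite set. Every real
function $f$ on the subsets $X\subseteq B$ is a unique multilinear
polynomial $\sum_{S\subseteq B}c_S\prod_{a\in S}x_a$, where $x_a$ is
$1$ if $a\in X$ and $0$ otherwise. For an integer $k\ge1$, put
\[ z=2^{1/k}-1,\qquad \|f\|=\sum_{S\subseteq B}|c_S|\,z^{|S|}. \]
This is a norm, and $\|fg\|=\|f\|\,\|g\|$ when $f$ and $g$ depend on
disjoint sets of variables.

Given a family of subsets of $B$, each of size at most $k$, its
\emph{hitting function} is $1$ if $X$ intersects every member and $0$
otherwise. We call such a function \emph{$k$-hitting}. A product of
$k$-hitting functions is $k$-hitting: take the union of the families.

\begin{lemma} \label{hitting}
Every $k$-hitting function $f$ satisfies $\|f\|\le1$.
\end{lemma}
\begin{proof}
By induction on $|B|$. If the family is empty then $f=1$, and if it
contains the empty set then $f=0$. Otherwise let
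$\{a_1,\dots,a_m\}$ be a member. Distinguishing cases by the first
$a_j$ that lies in $X$, we get
\[ f=\sum_{j=1}^m x_{a_j}\prod_{i<j}(1-x_{a_i})\cdot f_j, \]
where $f_j$ results from $f$ by setting $x_{a_j}=1$ and $x_{a_i}=0$
for $i<j$. Each $f_j$ is $k$-hitting on
$B\setminus\{a_1,\dots,a_j\}$. Hence
\[ \|f\|\le\sum_{j=1}^m z(1+z)^{j-1}=(1+z)^m-1\le1. \qedhere \]
\end{proof}

Let $b(s)$ be the largest natural number $n$ satisfying
\begin{equation} \label{ineq}
2^{n/(3s)}\le 2\cdot8^s(n+s+1)^s.
\end{equation}
Taking logarithms shows that $b(s)=O(s^2\log s)$.

\begin{lemma} \label{small}
If some frame separates $P$ and $P'$, then one with $|T|\le s+b(s)$
does.
\end{lemma}
\begin{proof}
Take a separating frame $(H,T)$ with $|T|$ minimal. Let
$B=T\setminus K$, $n=|B|$ and $k=3s$. For $X\subseteq B$, obtain
$H_X$ from $H$ by deleting the triples that contain a term of $X$
\emph{and} have their predicate outside $R$. Triples with a recursive
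predicate are never deleted. Then $(H_X,T\setminus X)$ is a frame.
Put
\[ F(X)=N_P(H_X,T\setminus X)-N_{P'}(H_X,T\setminus X). \]
The value $F(\emptyset)$ is a nonzero integer, and by minimality
$F(X)=0$ for all other $X$. So
$F=F(\emptyset)\prod_{a\in B}(1-x_a)$, and
\[ \|F\|\ge(1+z)^n=2^{n/(3s)}. \]

For an upper bound, consider a claim over $T$. For a witness in $H$,
choose triples that make its atoms true: one triple for a triple
pattern, and the triples of a walk for a path pattern. An empty walk
needs at most one triple, to show that its endpoint is a node. A walk
uses each unstarred occurrence of a step at most once, and starred
steps use only predicates in $R$. So at most $s$ of the chosen
triples have their predicate outside $R$. Let $E$ be the set of terms
of $B$ in those triples; then $|E|\le k$. All chosen triples belong to
$H_X$ if and only if $X\cap E=\emptyset$. Since $H_X\subseteq H$, the
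claim is false in $H_X$ exactly when $X$ intersects the sets $E$
arising from all witnesses and all choices. Thus falsity of the claim
in $H_X$ is a $k$-hitting function of $X$.

Now $F$ is a signed sum with one summand for each derivation of $P$ or
$P'$ over $T$ with result $\mu$. That summand is the product of
\begin{itemize}
\item a factor $1-x_a$ for each term $a\in B$ of the derivation;
\item a factor $1-f$, with $f$ $k$-hitting, for each asserted claim;
\item a $k$-hitting factor for each denied claim.
\end{itemize}
Each $x_a$ is itself $k$-hitting. Multiplying out, the summand is a
signed sum of at most $4^s$ products of $k$-hitting functions. By
Lemma~\ref{hitting} its norm is at most $4^s$. With (\ref{number})
and $|T|\le n+s$ we obtain $\|F\|\le2\cdot8^s(n+s+1)^s$. So $n$
satisfies (\ref{ineq}).
\end{proof}

\subsection{Computational complexity}

For given $\mu$ and $T$, whether $(H,T)$ separates depends only on
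which claims over $T$ are true in $H$. We are thus left with a
satisfiability problem, which we solve by adapting the method of
\cite{cdlv}. From now on $|T|\le s+b(s)$, and ``exponential'' means
$2^{s^{O(1)}}$. There are exponentially many claims over $T$. Since
$D$ has finitely many relations, there are also exponentially many
colors.

We describe graphs by words. Take $s+3$ \emph{registers}, and a set
$\Gamma$ of colors that occur outside $T$. By (V1), each of them is
the color of infinitely many terms. A \emph{name} is a register or a
term of $T$. A \emph{script} is a word with two kinds of letters:
\begin{itemize}
\item $\mathit{new}(i,\gamma)$, with $\gamma\in\Gamma$, loads register
$i$ with a term of color $\gamma$ that is outside $T$ and has not been
used before;
\item a triple of names adds the triple of terms that these names
currently denote.
\end{itemize}
Let $H_w$ be the set of triples produced by the script $w$. We call
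$w$ \emph{legal} if registers are loaded before they are used and
$(H_w,T)$ is a frame. Legality can be checked letter by letter, by
remembering the colors of the registers.

\begin{lemma} \label{script}
Let $(H,T)$ be a frame, and let $\Gamma$ contain the colors of the
terms of $H$ outside $T$. There is a legal script $w$ such that $H_w$
and $H$ satisfy the same claims over $T$.
\end{lemma}
\begin{proof}
We treat the claims that are true in $H$ one after the other. For
each, choose a witness $(\beta,\nu)$ and triples for its atoms, as in
the previous proof. Load one register with a copy, of the same color,
of each term outside $T$ in the range of $\nu$. This takes at most $s$
registers. Then write out the chosen triples, using these copies for
the variables of $\beta$. Every other occurrence of a term outside
$T$, such as an inner node of a walk or the predicate of a step, gets
a new copy of its own. Three more registers suffice for this, as a
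walk is written one step at a time.

The map sending each copy to its original is $T$-faithful and sends
$H_w$ into $H$. It follows that $w$ is legal and, by
Lemma~\ref{preserve}(3), that claims true in $H_w$ are true in $H$.
Conversely, each copied witness satisfies its atoms in $H_w$ by
construction, and its side conditions by Lemma~\ref{preserve}(1)
and~(2).
\end{proof}

\begin{lemma} \label{automaton}
For each claim over $T$ one can construct, in exponential space, a
nondeterministic finite automaton of exponential size that accepts a
legal script $w$ if and only if the claim is true in $H_w$.
\end{lemma}
\begin{proof}
Set aside $s$ terms of each color in $\Gamma$, called
\emph{placeholders}. A \emph{sketch} is a branch $\beta$ with a
mapping $\nu_0$ from its variables to $T$ and the placeholders, such
that $\nu_0$ satisfies the side conditions and sends the variables
that are not loose into $T$. There are exponentially many sketches.
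By tameness, being a sketch can be checked from the colors and the
value constraints true in $T$.

The claim is true in $H_w$ if and only if there are a sketch
$(\beta,\nu_0)$ and a $T$-faithful map $h$, sending its placeholders
to terms loaded by $w$, such that $h\circ\nu_0$ satisfies the atoms of
$\beta$. Both directions follow from Lemma~\ref{preserve}. For the
only-if direction, rename the terms of a witness that lie outside $T$
injectively to placeholders.

Fix a sketch. Annotate $w$ by attaching each placeholder of the sketch
to one $\mathit{new}$ letter of its color, which defines $h$, and each
triple pattern of $\beta$ to one triple letter. A two-way
nondeterministic automaton with polynomially many states can check the
atoms on the annotated word, one at a time. It holds a term by keeping
a name for it in its state. With a name in $T$ it may move anywhere.
With a register it may move from the letter that loaded the term up
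to, but not including, the next letter that loads the register. In
particular, it can check that the term it holds is the image of a
given placeholder.

For a triple pattern, the automaton checks the three components of the
attached letter in turn. For a path pattern, it picks up the first
endpoint and simulates an automaton for the path expression. For each
step it moves to a triple letter that has the current name in the
appropriate position, checks that the step admits the predicate, and
continues with the name at the other end. (A register always holds a
term outside $K$.) At the end it checks that it holds the second
endpoint. For an empty walk between two variables it also checks that
the term is a node.

A two-way nondeterministic automaton with $m$ states can be converted
to a one-way automaton with $2^{O(m^2)}$ states \cite{she,var}. The
required automaton guesses a sketch and runs the converted automaton.
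It guesses the annotation as it reads, and verifies that every item is
attached exactly once.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
We decide inequivalence nondeterministically in exponential space.
This suffices by Savitch's theorem.

Guess a set $T$ of size at most $s+b(s)$, consisting of the constants
of $P$ and $P'$ and symbols for further terms. Guess a mapping $\mu$
into $T$, the truth values of all value constraints on $T$, and a set
$\Gamma$ of colors. Consistency of these guesses is the satisfiability
in $D$ of a conjunction of exponential length, with one variable for
each symbol and each color. By (V3) it can be checked in exponential
space, and by (V1) consistent guesses are realized by distinct terms.

Next guess a legal script $w$ letter by letter, without storing it.
For each claim over $T$, maintain the set of reachable states of the
automaton of Lemma~\ref{automaton}. These are exponentially many sets
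of exponential size. When the script ends, we know which claims are
true in $H_w$. Enumerate the derivations over $T$ with result $\mu$,
compute $N_P(H_w,T)$ and $N_{P'}(H_w,T)$, and accept if they differ.
By Lemmas \ref{frame}, \ref{small} and~\ref{script}, some run accepts
if and only if $P\not\equiv P'$.

For hardness we use that containment of conjunctive regular path
queries is EXPSPACE-hard \cite{cdlv}. Write the two queries as
conjunctions $Q_1$ and $Q_2$ of path patterns that share exactly their
answer variables. The first query is contained in the second if and
only if, on every graph, every solution of $Q_1$ is compatible with a
solution of $Q_2$. (An isolated node of an edge-labeled graph is
represented by a loop with an unused predicate.) This holds if and
only if $Q_1\OPT Q_2\equiv Q_1\AND Q_2$. These patterns are flat and
have no filters.
\end{proof}

\begin{remark}
The theorem also gives equivalence under integrity constraints. Let
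$Q$ be built with AND, UNION and FILTER from atoms, using new
variables only. Then $P$ and $P'$ agree on all graphs where $Q$ has no
solution if and only if $P\NEX Q\equiv P'\NEX Q$. This is decidable
whenever the new pair is tame. For instance, any predicates outside
$R$ may be declared functional or inverse functional.
\end{remark}

\section{Undecidable fragments} \label{secund}

We show that neither restriction in Theorem~\ref{main} can be dropped.
For flatness this follows from \cite{zvp}. It is shown there that
satisfiability is undecidable for patterns built from triple patterns
with AND, UNION, OPT and filters $\neg\bound(?x)$. Such patterns have
no paths, nonequalities or value constraints, and $P$ is unsatisfiable
if and only if $P\equiv P\UNION P$. For tameness we prove the
following.

\begin{theorem} \label{und}
It is undecidable whether $A\OPT Q\equiv A\AND Q$, where $A$ is a
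conjunction of variable-free atoms containing a single star, and $Q$
has the form $(?x,f,?y)\FILTER{?x\neq{?y}}$ with no starred step in
$f$.
\end{theorem}
\begin{proof}
The two patterns are inequivalent if and only if there is a graph in
which $A$ holds and every walk following $f$ is \emph{closed}, that
is, ends where it starts. We reduce Post's correspondence problem to
the existence of such a graph.

Let $(u_1,v_1),\dots,(u_m,v_m)$ be pairs of nonempty words over
$\{a,b\}$. We use distinct IRIs $a$, $b$, $l$, $r$, $g$,
$p_1,\dots,p_m$, $c_0$, $c_1$, $d_0$ and $d_1$. For a word $w$, let
$w^-$ be its reversal with all steps backward. Put
\[ e=\bigcup_{i=1}^m (lu_i)(lu_i)^-(rv_i)(rv_i)^-p_i. \]
Let $A$ be the conjunction of $(c_0,e^*,c_1)$ and the six triples
\[ (c_0,l,d_0),\ (c_0,r,d_0),\ (c_1,l,d_1),\ (c_1,r,d_1),\
(d_1,g,c_0),\ (d_1,g,c_1). \]
Let $f$ be the union of the following words:
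\begin{enumerate}
\item $tt^-$ and $t^-t$, for $t\in\{a,b,l,r\}$;
\item $a^-b$ and $aa^-b$;
\item $g^-aa^-g$ and $g^-bb^-g$;
\item $(lu_i)^-p_il$ and $(rv_i)^-p_ir$, for $1\le i\le m$.
\end{enumerate}

Suppose $u_{i_1}\cdots u_{i_n}=v_{i_1}\cdots v_{i_n}$ with $n\ge1$.
Take a simple path from $d_0$ to $d_1$ spelling this word, and a
disjoint simple path $c_0=y_0,\dots,y_n=c_1$ spelling
$p_{i_1}\cdots p_{i_n}$. Join each $y_j$ by $l$ to the node reached
from $d_0$ by $u_{i_1}\cdots u_{i_j}$, and by $r$ to the node reached
by $v_{i_1}\cdots v_{i_j}$. Add the two $g$-triples. Then $A$ holds.
The relations $a$, $b$, $l$ and $r$ are one-to-one, so walks of type~1
are closed. There are no walks of type 2 or~3, and those of type~4
are closed by construction.

Conversely, suppose $A$ holds and all walks following $f$ are closed.
By type~1, the relations $a$, $b$, $l$ and $r$ are one-to-one. So a
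walk $ww^-$ over these letters returns to its start. The walk
following $e^*$ therefore yields nodes $c_0=y_0,\dots,y_n=c_1$ and
indices $i_1,\dots,i_n$ such that $(y_{j-1},p_{i_j},y_j)$ is a triple
and walks $lu_{i_j}$ and $rv_{i_j}$ start at $y_{j-1}$. Here $n\ge1$
because $c_0\neq c_1$.

Each $y_j$ has a unique $l$-successor $z_j$, with $z_0=d_0$ and
$z_n=d_1$. By type~4, the walk $u_{i_j}$ from $z_{j-1}$ ends at
$z_j$. So $u_{i_1}\cdots u_{i_n}$ labels a walk from $d_0$ to $d_1$,
and by the same argument so does $v_{i_1}\cdots v_{i_n}$.

By type~1 and the word $a^-b$, every node has at most one successor
under $a$ and $b$ together. By type~3, $d_1$ has none, since
otherwise there would be a walk following $f$ from $c_0$ to $c_1$.
Hence the two walks visit the same sequence of nodes, and this
sequence has no repetitions. By the word $aa^-b$, two distinct nodes
are never joined by both $a$ and $b$. So the two words are equal.
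\end{proof}

Both patterns in Theorem~\ref{und} are flat. The pair violates
tameness at a single constraint, whose two variables are loose.

\section{Equivalence of well-designed patterns} \label{secwell}

Consider patterns built from atoms with AND, OPT without a condition,
and FILTER, where every $Q\FILTER C$ satisfies
$\var C\subseteq\var Q$. For a subpattern $O=O_1\OPT O_2$, call the
variables in $\var{O_2}\setminus\var{O_1}$ the \emph{optional
variables} of $O$. The pattern is \emph{well-designed} \cite{pag} if
the optional variables of each such $O$ do not occur outside $O$. It
is \emph{weakly well-designed} \cite{kk} if they occur outside $O$
only in the following \emph{permitted} places:
\begin{itemize}
\item in the right operand of an OPT whose left operand contains $O$;
\item in the condition of a FILTER that is not inside the right
operand of any OPT.
\end{itemize}

\begin{proposition} \label{wwd}
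Every weakly well-designed pattern is flat.
\end{proposition}
\begin{proof}
Let $Q_1\OPT Q_2$ be a subpattern. We must show that $Q_2$ is
$\var{Q_1}$-positive. Unfolding the definition, we visit subpatterns
$Q$ of $Q_2$, each with a set $W$. Something has to be checked only
when $Q$ is an OPT.

Let $?x\in W$. Then $?x$ occurs in an atom of $Q_1$, or in an atom of
the other operand of an AND above $Q$, or in the condition of a FILTER
above $Q$ and inside $Q_2$. None of these places is permitted for an
OPT-subpattern of $Q$. So $?x$ is not an optional variable of any
subpattern of $Q$, including $Q$ itself. By induction,
$?x\in\var{Q'}$ implies $?x\in\cert{Q'}$ for every subpattern $Q'$ of
$Q$. In particular, if $Q=O_1\OPT O_2$ and $?x\in\var{O_2}$, then
$?x\in\cert Q=\cert{O_1}$, as required.
\end{proof}

Flat patterns are closed under UNION and SELECT\@. The patterns in
the hardness proof of Theorem~\ref{main} and in Theorem~\ref{und} are
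well-designed. We thus obtain the following classification.

\begin{corollary} \label{classify}
Let $\mathcal F$ be any set of the six classes of constraints.
Consider queries $\SELECT_S(P_1\UNION\cdots\UNION P_n)$, where the
$P_i$ are weakly well-designed patterns with property paths and with
constraints from $\mathcal F$. Their equivalence under bag semantics
is undecidable if $\mathcal F$ contains the nonequalities, and
EXPSPACE-complete otherwise. The same holds for well-designed $P_i$.
\end{corollary}

For patterns without starred steps every pair is tame, so equivalence
of these queries is then decidable with all six classes together.

\section{Conclusion} \label{seconcl}

For well-designed patterns with projection, the undecidability of
equivalence is caused by the elimination of duplicates. When
duplicates are kept, equivalence is decidable for all tame pairs of
flat patterns, property paths included. The reason is that a
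difference in multiplicities can always be observed on a set of terms
of polynomial size, and this turns equivalence into a satisfiability
problem. The role of the filter constraints differs from that found
in \cite{zvp}. Inconsistent conditions do no harm in
Corollary~\ref{classify}, whereas nonequalities alone lead to
undecidability.

The method is specific to equivalence. Counting modulo a prime says
nothing about inequalities between multiplicities, and bag containment
is undecidable already for unions of conjunctive queries \cite{ir}.
We have not implemented the procedure, and the lower bound relies on
intricate path expressions. It would be useful to know the complexity
for simple paths such as $p^*$. We also leave open what happens when
assumption (V1) fails, as it does for the lexicographic order on
strings.

\appendix
\section*{Appendix}

\begin{proof}[Proof of Lemma~\ref{positive}]
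By induction on $Q$. The cases of atoms, UNION and DISTINCT are
immediate. By our renaming convention, the variables that are added to
$W$ at an AND or a FILTER are not projected out inside the operands.
So the induction hypothesis applies in those cases too.

Let $Q$ be $Q_1\AND Q_2$, and let
$W'=W\cup(\var{Q_1}\cap\var{Q_2})$. A variable that is projected out
in one operand does not occur in the other. Hence solutions of $Q_1$
and $Q_2$ share only variables of $W'$, and the same holds for
solutions of $\rho(Q_1)$ and $\rho(Q_2)$. Compatibility, and the
restriction of the union to $W$, are therefore determined by the
restrictions to $W'$. These are the same for $Q_i$ and $\rho(Q_i)$.

If $Q$ is $Q_1\FILTER C$, the truth of $C$ is determined by the
restriction to $W\cup\var C$, and we conclude in the same way.

If $Q$ is $\SELECT_S Q_1$, then $W\cap\var{Q_1}\subseteq S$, so
projection does not change restrictions to $W$.

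Finally, let $Q$ be $Q_1\OPT_C Q_2$. Every solution of $Q_1$ is kept
or extended to a solution of $Q$, and every solution of $Q$ arises in
this way. An extension binds no new variable of $W$, because
$W\cap\var{Q_2}\subseteq\cert{Q_1}$. So $Q$ and $Q_1$ have the same
restrictions to $W$, and $\rho(Q)=\rho(Q_1)$.
\end{proof}

\end{document}
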